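# Clock-Free Acceleration of Asynchronous Gossip and Coordinate Descent via Multi-block-Single-probe Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum speeds up decentralized optimization and coordinate descent, but the known accelerated randomized methods move every block at every iteration. A block can postpone these moves only if it later learns how long it was idle, which takes a global counter or a timer. *Is acceleration still possible if idle blocks are frozen and no block has a clock?* For gossip averaging, this question goes back to Cao, Spielman and Yeh (2006). We answer it using the principle behind the Multi-block-Single-probe Variance Reduced (MSVR) estimator of Jiang et al. (2022): a sampled block makes up for its idle steps, with coefficients chosen to cancel a cross term exactly.

For smooth strongly convex optimization on any connected network, we give a clock-free method that needs $\mathcal O(\sqrt{\kappa R/\lambda}\log(1/\epsilon))$ pairwise exchanges. Here $\kappa$ is the condition number, $\lambda$ the spectral gap and $R$ the largest effective resistance of an edge. This improves the clock-free bound $\mathcal O((\kappa/\lambda)\log(1/\epsilon))$ and matches the accelerated methods that use clocks. For general objectives with $m$ coupled blocks, we improve the clock-free complexity from $\widetilde{\mathcal O}(m\kappa)$ to $\widetilde{\mathcal O}(m\kappa^{2/3})$. We prove that the exponent $2/3$ is optimal among stationary linear rules, even with unlimited memory.

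## 1 Introduction

We study the decentralized optimization problem

$$
\min_{w\in\mathbb R^d}\ \sum_{i=1}^m f_i(w), \tag{1}
$$

where $f_i$ is $\sigma$-strongly convex, $L$-smooth, and known only to node $i$ of a connected graph. Write $\kappa=L/\sigma$. Communication follows the randomized gossip model (Boyd et al., 2006): at step $t$, one edge $e_t$ is drawn from a fixed distribution, and only its endpoints can talk. The special case $f_i(w)=\frac12\|w-a_i\|^2$ is network averaging.

The basic method stores a dual vector $z^i$ at each node, sets $w^i=\nabla f_i^*(z^i)$, and updates

$$
z^i_{t+1}=\begin{cases} z^i_t-\frac{\sigma}{2}(w^i_t-w^j_t) & e_t=\{i,j\},\\ z^i_t & i\notin e_t.\end{cases} \tag{2}
$$

It needs no notion of time, but it takes $\widetilde{\mathcal O}(\kappa/\lambda)$ steps. Hendrikx et al. (2019) and Even et al. (2021) reduce this to $\widetilde{\mathcal O}(\sqrt{\kappa R/\lambda})$. Up to reparametrization, they keep a second vector $u^i$ and interleave the exchanges with the mixing step

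$$
(u^i,z^i)\leftarrow\big(u^i+\theta(z^i-u^i),\ z^i+\theta(u^i-z^i)\big)\qquad\textbf{for every node } i, \tag{3}
$$

or with its continuous-time version.

An idle node can perform (3) retroactively, but only if (i) it knows how many exchanges took place in the whole network while it was idle, or (ii) exchanges follow a Poisson process and the node has a timer calibrated to it.

The obvious remedy is to apply momentum only at the two active nodes. Cao et al. (2006) proposed a rule of this type and observed large speedups in simulations. However, each node then advances its momentum at its own random times. This creates noise proportional to the momentum, and it breaks a conservation law used in the analysis of (3). The accelerated rates that we know for such rules concern the expected iterate, which does not control the error of a run. This leaves the following question.

> *Can a method whose idle blocks stay frozen, and which uses no counter or timer, converge at an accelerated rate in mean square?*

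Our starting point is the MSVR estimator (Jiang et al., 2022), which was designed for coupled compositional optimization. It tracks $m$ mappings $g_i$ while probing only $B_1$ of them. It freezes the other blocks and updates a probed block by

$$
u^i_t=(1-\beta)u^i_{t-1}+\beta g_i(w_t;\xi)+\gamma\big(g_i(w_t;\xi)-g_i(w_{t-1};\xi)\big).
$$

Its key idea is to **calibrate the update to the block sampling**. The choice $\gamma\approx m/B_1$ cancels a cross term left by the idle blocks, for which Young's inequality is too lossy. We apply this form of update, and this way of choosing coefficients, to momentum variables. Our contributions are as follows.

- For problem (1), our Clock-Free Acceleration method CFA-v1 attains the rate of the clocked methods on every connected graph. For averaging, it is a fixed linear rule with two registers per node.
- For a general objective with $m$ coupled blocks, CFA-v2 needs $\widetilde{\mathcal O}(m\kappa^{2/3})$ steps, each of which changes one block.
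- We prove a matching lower bound on the convergence rate of every stationary linear rule.

To our knowledge, these are the first accelerated mean-square guarantees for clock-free methods in either setting.

**Table 1.** Steps needed to reach expected error $\epsilon$, without logarithmic factors. In the last four rows, $\kappa$ is defined using block smoothness.

| Problem | Method | Timing information | Steps |
|---|---|---|---|
| (1) | Boyd et al. (2006); Necoara et al. (2017) | none | $\kappa/\lambda$ |
| (1) | Hendrikx et al. (2019) | global counter | $\sqrt{\kappa R/\lambda}$ |
| (1) | Even et al. (2021) | timers | $\sqrt{\kappa R/\lambda}$ |
| (1) | **CFA-v1** | **none** | $\sqrt{\kappa R/\lambda}$ |
| Coupled | Coordinate descent (Nesterov, 2012) | none | $m\kappa$ |
| Coupled | Nesterov (2012); Lee and Sidford (2013) | global counter | $m\sqrt\kappa$ |
| Coupled | **CFA-v2** | **none** | $m\kappa^{2/3}$ |
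| Coupled | **Lower bound**, stationary linear rules | none | $m\kappa^{2/3}$ |

## 2 Related work

We review single-probe estimators, accelerated gossip and coordinate methods.

MSVR (Jiang et al., 2022; 2026) extends STORM (Cutkosky and Orabona, 2019) to many blocks. Inverse-probability weights also keep updates sparse in ASAGA (Leblond et al., 2017) and PURE-CD (Alacaoglu et al., 2020). SSNM (Zhou et al., 2019) applies momentum coupling only to sampled components of a finite sum, and the convexity step in our Lemma 1 is of the same kind. Its central iterate, however, moves at every step.

Accelerated decentralized methods fall into three classes. The first uses synchronous rounds (Oreshkin et al., 2010; Scaman et al., 2017). A synchronizer (Awerbuch, 1985) can emulate rounds, but nodes must then keep track of individual neighbours and wait for their rarest edge.

The second class uses random pairwise exchanges together with timing information (Hendrikx et al., 2019; Even et al., 2021; Nabli and Oyallon, 2023). The continuized method of Even et al. is the closest work to ours. We take from it the target rate and the use of the inverse Laplacian norm.

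The third class uses no timing information. Liu et al. (2013) analyzed the shift-register rule of Cao et al. (2006), and Loizou and Richtárik (2021) related it to the stochastic heavy ball method. Asynchronous ADMM (Iutzeler et al., 2013) also belongs here. We know of no mean-square bound of order $\sqrt{\kappa R/\lambda}$ in this class.

Accelerated coordinate descent has implementations with sparse memory writes (Lee and Sidford, 2013; Fercoq and Richtárik, 2015). These use the global iteration count, and their query point still moves in all blocks. Heavy ball variants accelerate the expected iterate (Loizou and Richtárik, 2020). CFA-v2 is a blockwise lazy form of quasi-hyperbolic momentum (Ma and Yarats, 2019), for which we contribute the tuning and the analysis. Our lower bound concerns a blockwise analogue of the stationary linear methods of Arjevani et al. (2016).

## 3 Proposed Algorithms and Convergence

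We first fix the model, then present the estimator and apply it to problem (1).

### 3.1 Notations and Assumptions

**Definition 1.** A method is *clock-free* if each block stores $\mathcal O(1)$ vectors, only sampled blocks change them, and a block applies the same update map whenever it is sampled. This map sees only the stored vectors and oracle answers of the sampled blocks.

**Assumption 1 (Sampling).** The edges $e_0,e_1,\dots$ of a connected graph on $m\ge2$ nodes are drawn independently, with $\Pr(e_t=e)=p_e>0$.

**Assumption 2 (Local functions).** Each $f_i$ is $\sigma$-strongly convex and $L$-smooth. Node $i$ can evaluate the gradient of its convex conjugate $f_i^*$.

**Remark:** This oracle is also used by Scaman et al. (2017), Hendrikx et al. (2019) and Even et al. (2021). The function $f_i^*$ is $1/L$-strongly convex and $1/\sigma$-smooth.

Let $\pi_i=\sum_{e\ni i}p_e$ be the probability that node $i$ is active. For $e=\{i,j\}$, let $b_e\in\mathbb R^m$ have entries $1$ and $-1$ at $i$ and $j$, and zeros elsewhere. Define

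$$
\mathcal L=\sum_e p_eb_eb_e^\top,\qquad \lambda=\text{smallest nonzero eigenvalue of }\mathcal L,\qquad R=\max_e b_e^\top\mathcal L^\dagger b_e .
$$

We have $\|b_e\|^2=2$. For $i\in e$, Cauchy–Schwarz gives $1\le(b_e^\top\mathcal L^\dagger b_e)\mathcal L_{ii}$, and $\mathcal L_{ii}=\pi_i$. Hence

$$
\lambda R\le2,\qquad 1/\pi_i\le R. \tag{4}
$$

We stack node vectors into $m\times d$ arrays with the Frobenius inner product. Put $\langle X,Y\rangle_\dagger=\langle X,\mathcal L^\dagger Y\rangle$, so that $\|X\|_\dagger^2\le\|X\|^2/\lambda$. Let $w_*$ solve (1), and let $y^i=\nabla f_i(w_*)$. Then $\sum_iy^i=0$ and $\nabla f_i^*(y^i)=w_*$. Finally, $\mathbb E_t$ denotes expectation over the sample at step $t$, given the past.

### 3.2 A Single-probe Estimator for Momentum

Suppose that $z_t$ changes only at active nodes. For a rate $\theta>0$, we track it by

$$
\hat u^i_t=(1-\beta_i)u^i_t+\beta_iz^i_t,\qquad
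u^i_{t+1}=\begin{cases}\hat u^i_t+\gamma\,(z^i_{t+1}-z^i_t)& i\in e_t,\\ u^i_t& i\notin e_t,\end{cases} \tag{5}
$$

with

$$
\beta_i=\theta/\pi_i,\qquad \gamma=4R\theta .
$$

Only active nodes compute $\hat u^i_t$, but the analysis uses it for all $i$. It does not depend on $e_t$.

To explain these coefficients, measure the error by a separable convex function $H=\sum_iH_i$. The expected change of $H(u_t)$ contains the cross term

$$
\sum_i\pi_i\beta_i\,\langle\nabla H_i(\hat u^i_t),\,z^i_t-y^i\rangle .
$$

The movement of $z_t$ will produce the opposite term, but with the same weight at every node. The two cancel when $\pi_i\beta_i$ is constant.

In MSVR, an idle block misses increments of its target, so the inverse sampling probability multiplies $\gamma$. Here an idle block misses mixing steps, so it multiplies $\beta$. The correction with coefficient $\gamma$ then pays for the sampling noise in $z_t$.

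**Lemma 1.** Let each $H_i$ be $\ell$-smooth and $\alpha$-strongly convex, with $\alpha\ge0$ and minimum $H_i(y^i)=0$. Write $\Delta z=z_{t+1}-z_t$. If every $\beta_i\le\frac12$, then

$$
\begin{aligned}
\frac{\mathbb E_tH(u_{t+1})-H(u_t)}{\theta}\le{}&-H(u_t)+\langle\nabla H(\hat u_t),z_t-y\rangle-\frac{\|\nabla H(\hat u_t)\|^2}{2\ell}-\frac\alpha4\sum_i\beta_i\|z^i_t-u^i_t\|^2\\
&+4R\langle\nabla H(\hat u_t),\mathbb E_t\Delta z\rangle+8R^2\theta\ell\,\mathbb E_t\|\Delta z\|^2 .
\end{aligned}
$$

**Remark:** Random timing contributes no positive multiple of $\|z_t-u_t\|^2$. This relies on the separability of $H$ and on evaluating gradients at $\hat u_t$. All proofs are in the appendix.

### 3.3 Leveraging the Estimator for Decentralized Optimization

One difficulty remains. Step (3) preserves $\sum_iu^i=0$, and the usual analysis uses strong convexity of the dual problem on this subspace. Estimator (5) leaves the subspace.

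We therefore split $f_i^*$ into the quadratic $\|\cdot\|^2/(2L)$ and a convex remainder. The remainder is evaluated at an estimator $u$. The quadratic is evaluated at a second estimator $s$, which runs $\sqrt\kappa$ times faster.

> **Algorithm 1: CFA-v1**
>
> **Input:** rates $\theta_1,\theta_2$ and step size $\eta$. Set $z^i=u^i=s^i=0$.
>
> When edge $\{i,j\}$ is sampled, node $i$ does the following, and node $j$ acts symmetrically.
>
> 1. Set $\hat u^i=u^i+\frac{\theta_1}{\pi_i}(z^i-u^i)$ and $\hat s^i=s^i+\frac{\theta_2}{\pi_i}(z^i-s^i)$.
> 2. Send $w^i=\nabla f_i^*(\hat u^i)+(\hat s^i-\hat u^i)/L$, and receive $w^j$.
> 3. Set $\Delta z^i=-\eta(w^i-w^j)$.
> 4. Update $z^i\leftarrow z^i+\Delta z^i$, $\ u^i\leftarrow\hat u^i+4R\theta_1\Delta z^i$, $\ s^i\leftarrow\h at s^i+4R\theta_2\Delta z^i$.
>
> **Output at any time:** $x^i=\nabla f_i^*(u^i)+(s^i-u^i)/L$.

**Theorem 1.** Under Assumptions 1 and 2, CFA-v1 with $\theta_2=\frac14\sqrt{\lambda/R}$, $\theta_1=\theta_2/\sqrt\kappa$ and $\eta=L\theta_1/\lambda$ satisfies

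$$
\mathbb E\sum_i\|x^i_t-w_*\|^2\le\frac{11}{\sigma^2}\Big(1-\frac1{32}\sqrt{\frac{\lambda}{\kappa R}}\Big)^t\sum_i\|\nabla f_i(w_*)\|^2 .
$$

**Remark:** By (4), $\sqrt{\kappa R/\lambda}\le\sqrt{2\kappa}/\lambda$, so the order is never worse than that of (2). The bound counts exchanges, and holds however they are spaced in physical time.

For averaging we have $\sigma=L=1$, so the two estimators coincide. Substituting $x^i=a_i+u^i$ and $\zeta^i=a_i+z^i$ gives the following rule.

**Corollary 1.** Start from $x^i=\zeta^i=a_i$, and let $\bar a$ be the average of the $a_i$. On edge $\{i,j\}$, let both endpoints perform

$$
\hat x^i=x^i+\frac{\sqrt{\lambda/R}}{4\pi_i}(\zeta^i-x^i),\qquad
\zeta^i\leftarrow\zeta^i-\frac{\hat x^i-\hat x^j}{4\sqrt{\lambda R}},\qquad
x^i\leftarrow\hat x^i-\frac{\hat x^i-\hat x^j}{4}.
$$

Then $\mathbb E\sum_i\|x^i_t-\bar a\|^2\le11\big(1-\frac1{32}\sqrt{\lambda/R}\big)^t\sum_i\|a_i-\bar a\|^2$.

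**Remark:** With uniform edge sampling, the number of exchanges drops from $\widetilde{\mathcal O}(m^3)$ to $\widetilde{\mathcal O}(m^2)$ on a path, and from $\widetilde{\mathcal O}(m^2)$ to $\widetilde{\mathcal O}(m^{3/2})$ on a square grid. On the path, no protocol can improve the power of $m$. Information must cross $\Omega(m)$ edges in order, and each crossing takes $m-1$ steps on average.

## 4 An Accelerated Rate for the Coupled Case

We now minimize a general function $F(x^1,\dots,x^m)$. At each step, one block $i$ is sampled uniformly and independently, and it observes only $\nabla_iF(x_t)$.

**Assumption 3.** $F$ is differentiable and $\sigma$-strongly convex, and each $\nabla_iF$ is $L$-Lipschitz in block $i$. We write $\kappa=L/\sigma$ and $F_*=\min F$.

Lemma 1 no longer applies, because a momentum step in one block disturbs the gradients of the others. We keep the form of (5), but choose $\gamma$ of order $\sqrt\beta$. Nesterov's method corresponds to $\gamma$ of order $\beta$.

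> **Algorithm 2: CFA-v2**
>
> **Input:** parameters $\beta,\gamma,\eta$ and initial point $x_0=z_0$.
>
> When block $i$ is sampled, it performs the following steps, and all other blocks stay frozen.
>
> 1. $z^i_{t+1}=z^i_t-\eta\nabla_iF(x_t)$.
> 2. $x^i_{t+1}=(1-\beta)x^i_t+\beta z^i_t+\gamma(z^i_{t+1}-z^i_t)$.

**Theorem 2.** Under Assumption 3, CFA-v2 with $\beta=\kappa^{-2/3}/640$, $\gamma=1/(1+2\kappa^{1/3})$ and $\eta=1/(\gamma L)$ satisfies

$$
\mathbb E[F(x_t)-F_*]\le107\,\kappa^{1/3}\Big(1-\frac{1}{3840\,m\kappa^{2/3}}\Big)^t\big(F(x_0)-F_*\big).
$$

**Remark:** If $F$ is only convex and has a minimizer within distance $D$ of $x_0$, we can add the separable term $\frac{\epsilon}{2D^2}\|x-x_0\|^2$. For $\epsilon\le LD^2$, this gives $\widetilde{\mathcal O}(m(LD^2/\epsilon)^{2/3})$ steps.

Neither a different tuning nor more registers can improve the exponent.

**Definition 2.** A *stationary linear rule* is a real sequence $(h_k)_{k\ge0}$, which may depend on $m$ and $\kappa$. At its activation number $k=0,1,\dots$, a coordinate reads its partial derivative $g_k$ at the current iterate and moves by $-\sum_{j=0}^kh_{k-j}g_j$.

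This class contains coordinate descent, lazy heavy ball, lazy Nesterov momentum with constant parameters, and CFA-v2.

**Theorem 3.** Let $\kappa\ge2$ and $m\ge3\kappa^{2/3}$. The functions

$$
F_0(x)=\frac{\|x\|^2}{2\kappa},\qquad F_1(x)=\frac{\|x\|^2}{2\kappa}+\frac14\Big(\sum_{i=1}^mx^i\Big)^2
$$

on $\mathbb R^m$ satisfy Assumption 3 with $L=1$ and $\sigma=1/\kappa$. Suppose that a stationary linear rule, started at $(1,0,\dots,0)$, satisfies $\mathbb EF(x_t)\le C(1-\rho/m)^t$ for all $t$ and both $F\in\{F_0,F_1\}$, where $C<\infty$ and $\rho\in(0,1)$. Then

$$
\rho<13\,\kappa^{-2/3}.
$$

**Remark:** The rate in Theorem 2 is therefore optimal in this class up to an absolute constant. In particular, these rules cannot reach the $m\sqrt\kappa$ complexity that is available with a global counter.

## 5 Conclusion and Future Work

Calibrating a frozen-block estimator to its sampling probabilities removes the clock from accelerated pairwise optimization, at a constant-factor cost in the rate. For general coupled objectives, the best exponent for stationary linear rules is $2/3$.

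CFA-v1 requires conjugate gradients $\nabla f_i^*$, the parameters $\lambda,R,\sigma,L$, and each node's own $\pi_i$. Removing these requirements is left open. Theorem 3 does not cover nonlinear rules, rules that query away from the current iterate, or coefficients that vary with a block's activation count. We have not optimized the constants or run experiments.

## A Analysis

We drop the index $t$ when possible and write $\Delta$ for a one-step change. If $H$ is convex and $\ell$-smooth with minimum $H(y)=0$, then (Nesterov, 2004, Theorem 2.1.5)

$$
\frac{\|\nabla H(u)\|^2}{2\ell}\le H(u)\le\langle\nabla H(u),u-y\rangle-\frac{\|\nabla H(u)\|^2}{2\ell}. \tag{6}
$$

### A.1 Proof of Lemma 1

Apply smoothness at each active node. Since $\hat u$ does not depend on the sampled edge, and $\Delta z$ vanishes at idle nodes,

$$
\mathbb E_t\Delta H\le\sum_i\pi_i\big(H_i(\hat u^i)-H_i(u^i)\big)+\gamma\langle\nabla H(\hat u),\mathbb E_t\Delta z\rangle+\frac{\ell\gamma^2}{2}\mathbb E_t\|\Delta z\|^2 . \tag{7}
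$$

We have $\hat u^i-u^i=\beta_i(z^i-u^i)$ and $\frac{1-\beta_i}{\beta_i}(\hat u^i-u^i)=z^i-\hat u^i$. Strong convexity at $\hat u^i$ therefore gives

$$
\frac{1-\beta_i}{\beta_i}\big(H_i(\hat u^i)-H_i(u^i)\big)\le\langle\nabla H_i(\hat u^i),z^i-\hat u^i\rangle-\frac\alpha2\beta_i(1-\beta_i)\|z^i-u^i\|^2 .
$$

Add $H_i(\hat u^i)-H_i(u^i)$ to both sides, and bound $H_i(\hat u^i)$ on the right by (6). With $\beta_i\le\frac12$, we get

$$
\frac{H_i(\hat u^i)-H_i(u^i)}{\beta_i}\le-H_i(u^i)+\langle\nabla H_i(\hat u^i),z^i-y^i\rangle-\frac{\|\nabla H_i(\hat u^i)\|^2}{2\ell}-\frac\alpha4\beta_i\|z^i-u^i\|^2 .
$$

Divide (7) by $\theta$ and substitute this bound, using $\pi_i/\theta=1/\beta_i$ and $\gamma=4R\theta$. ∎

### A.2 Proof of Theorem 1

The parameters satisfy

$$
16R\eta\theta_1=\sigma,\qquad \frac{\theta_2}{L}\le\frac{\theta_1}{\sigma},\qquad \frac{\theta_1}{\pi_i}\le\frac{\theta_2}{\pi_i}\le\frac{\sqrt{\lambda R}}4\le\frac12 . \tag{8}
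$$

Define

$$
\begin{aligned}
H^{(1)}(u)&=\sum_i\Big[f_i^*(u^i)-f_i^*(y^i)-\langle w_*,u^i-y^i\rangle-\frac{\|u^i-y^i\|^2}{2L}\Big],\\
H^{(2)}(s)&=\frac{\|s-y\|^2}{2L}.
\end{aligned}
$$

These functions satisfy the hypotheses of Lemma 1 with $(\alpha,\ell)=(0,1/\sigma)$ and $(1/L,1/L)$, respectively. Below, $H^{(1)}$ and $H^{(2)}$ without arguments denote their values at $u$ and $s$. Put

$$
Z=z-y,\quad S=s-y,\quad G_1=\nabla H^{(1)}(\hat u),\quad G_2=\nabla H^{(2)}(\hat s),\quad G=G_1+G_2,
$$

$$
Q=\langle G,\mathcal LG\rangle,\qquad V=\sum_i\frac{\theta_2}{\pi_i}\|z^i-s^i\|^2 .
$$

The messages satisfy $w^i=w_*+G^i$, so $\Delta z=-\eta b_eb_e^\top G$ on edge $e$. Consequently,

$$
\mathbb E_t\Delta z=-\eta\mathcal LG,\qquad \mathbb E_t\|\Delta z\|^2=2\eta^2Q,\qquad \mathbb E_t\|\Delta z\|_\dagger^2\le R\eta^2Q. \tag{9}
$$

Moreover, $\sum_iZ^i=0$ at all times, so $\mathcal L\mathcal L^\dagger Z=Z$.

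**Lemma 2.** Let $\Psi=H^{(1)}/\theta_1+H^{(2)}/\theta_2$ and $K=\|Z\|_\dagger^2/(2\eta)$. Then

$$
\mathbb E_t\Delta(\Psi+K)\le-H^{(1)}-H^{(2)}-\frac\sigma2\|G_1\|^2-\frac L2\|G_2\|^2-\frac V{4L}-\frac32R\eta Q .
$$

*Proof.* Add Lemma 1 for the two estimators. The cross terms sum to $\langle G,Z\rangle$. By (8) and (9), the terms containing $\Delta z$ sum to

$$
-4R\eta Q+16R^2\eta^2\Big(\frac{\theta_1}\sigma+\frac{\theta_2}L\Big)Q\le-2R\eta Q .
$$

Equation (9) also gives $\mathbb E_t\Delta K\le-\langle G,Z\rangle+\frac12R\eta Q$. Adding this cancels the cross term. ∎

Lemma 2 does not yet contract $K$. We obtain the contraction from a mixed term, as in hypocoercivity arguments (Villani, 2009).

**Lemma 3.** Let $\nu=1/(4\eta\sqrt\kappa)$, $\gamma_2=4R\theta_2$, and $X=\nu\big(\frac{\gamma_2}2\|Z\|_\dagger^2-\langle Z,S\rangle_\dagger\big)$. Then $-\frac14(\Psi+K)\le X\le\Psi+K$, and

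$$
\mathbb E_t\Delta X\le-\frac{\theta_1}4K+\frac34H^{(2)}+\frac\sigma8\|G_1\|^2+\frac L8\|G_2\|^2+\frac V{8L}+\frac18R\eta Q .
$$

*Proof.* Since $L\theta_2/\lambda=\eta\sqrt\kappa$,

$$
\nu|\langle Z,S\rangle_\dagger|\le\nu\sqrt{2\eta K\cdot 2LH^{(2)}/\lambda}=\frac{1}{2\kappa^{1/4}}\sqrt{KH^{(2)}/\theta_2}\le\frac{\Psi+K}4 .
$$

Also $\gamma_2=\sqrt{\lambda R}\le\sqrt2$, so $0\le\frac{\nu\gamma_2}2\|Z\|_\dagger^2\le K/2$. This proves the first claim.

For the second, write $\Delta S=N+\gamma_2\Delta z$. Here $N^i=\frac{\theta_2}{\pi_i}(z^i-s^i)$ at active nodes, and $N^i=0$ elsewhere. Thus $\mathbb E_tN=\theta_2(Z-S)$ and $\mathbb E_t\|N\|^2=\theta_2V$. Expanding $X$ gives

$$
\Delta X=-\nu\langle\Delta z,S\rangle_\dagger-\nu\langle Z,N\rangle_\dagger-\nu\langle\Delta z,N\rangle_\dagger-\frac{\nu\gamma_2}2\|\Delta z\|_\dagger^2 .
$$

We discard the last term. Since $\mathcal L\mathcal L^\dagger$ is an orthogonal projection, the first term has expectation at most

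$$
\frac{(\|G_1\|+\|G_2\|)\|S\|}{4\sqrt\kappa}\le\frac\sigma8\|G_1\|^2+\frac L8\|G_2\|^2+\frac12H^{(2)} .
$$

The second has expectation

$$
-\frac{\theta_1}{4\eta}\langle Z,Z-S\rangle_\dagger\le-\frac{\theta_1}{8\eta}\|Z\|_\dagger^2+\frac{\theta_1}{8\eta\lambda}\|S\|^2=-\frac{\theta_1}4K+\frac14H^{(2)} .
$$

By Cauchy–Schwarz and $\theta_2/(\kappa\lambda)\le\eta/L$, the third has expectation at most

$$
\nu\sqrt{R\eta^2Q\cdot\theta_2V/\lambda}\le\frac14\sqrt{R\eta Q\cdot V/L}\le\frac18R\eta Q+\frac V{8L}.
$$

Adding the three bounds proves the lemma. ∎

**Completing the proof of Theorem 1.** Let $\Phi=\Psi+K+X$, so that $\frac34(\Psi+K)\le\Phi\le2(\Psi+K)$. Lemmas 2 and 3 give

$$
\mathbb E_t\Delta\Phi\le-H^{(1)}-\frac14H^{(2)}-\frac{\theta_1}4K\le-\frac{\theta_1}4(\Psi+K)\le-\frac{\theta_1}8\Phi .
$$

At the start, smoothness of the $f_i^*$ gives $H^{(1)}(0)+H^{(2)}(0)\le\|y\|^2/(2\sigma)$. Also $K_0\le\|y\|^2/(2L\theta_1)$. Hence $\Phi_0\le2\|y\|^2/(\sigma\theta_1)$.

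Finally, the vectors $x^i-w_*$ are the rows of $\nabla H^{(1)}(u)+\nabla H^{(2)}(s)$. By (6) and (8),

$$
\sum_i\|x^i-w_*\|^2\le\frac{4H^{(1)}}\sigma+\frac{4H^{(2)}}L\le\frac{4\theta_1}\sigma\Psi\le\frac{16\theta_1}{3\sigma}\Phi .
$$

The expected error is therefore at most $\frac{32}{3\sigma^2}(1-\theta_1/8)^t\|y\|^2$. ∎

### A.3 Proof of Theorem 2

By scaling and translation, assume that $L=1$, $\sigma=1/\kappa$, and $F$ has minimum $F(0)=0$. Put $c=\beta(\eta-1)=\kappa^{-1/3}/320$. Then

$$
\beta=160c^2,\qquad \beta\le c/2,\qquad \beta^2/c=\sigma/1280,\qquad \beta\eta=\beta+c. \tag{10}
$$

Let $g=\nabla F(x)$ and $v=\beta(z-x)$. When block $i$ is sampled,

$$
\Delta x^i=v^i-g^i,\qquad \Delta v^i=-\beta v^i-cg^i,\qquad \Delta z^i=-\eta g^i .
$$

For the analysis only, define

$$
\xi_0=x_0,\qquad \xi_{t+1}=\xi_t+\frac{2c}m(x_t-\xi_t),\qquad r=x-\xi-\frac v{2c}.
$$

Applying convexity between an iterate and such a filtered copy is the Zames–Falb device; see Lessard et al. (2016). Here it lets us give a small weight to $F(x)$, which is the term most affected by random timing.

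**Lemma 4.** Write $\mathcal A\phi=m\,\mathbb E_t\Delta\phi$. Then

$$
\begin{aligned}
\mathcal A\Big[\big(1+\tfrac\beta{8c}\big)F(\xi)\Big]&\le2c\langle g,r\rangle+\langle g,v\rangle+\tfrac\beta4\big(F(x)-F(\xi)\big),\\
\mathcal A\Big[\tfrac1{4c}\|v\|^2\Big]&\le-\tfrac12\langle g,v\rangle-\tfrac{\beta(1-\beta)}{2c}\|v\|^2+\tfrac c2\|g\|^2,\\
\mathcal A\Big[\tfrac\beta{4\eta}\|z\|^2\Big]&\le-\tfrac12\langle g,v\rangle-\tfrac\beta2F(x)-\tfrac{\beta\sigma}4\|x\|^2+\tfrac c2\|g\|^2,\\
\mathcal A\big[2c\|r\|^2\big]&\le-2c\langle g,r\rangle-2c^2\|r\|^2+\big(26c+\tfrac{\beta^2}{4c^2}\big)\|v\|^2+2c\|g\|^2,\\
\mathcal A\big[6cF(x)\big]&\le3c\|v\|^2-3c\|g\|^2 .
\end{aligned}
$$

*Proof.* Convexity gives $\mathcal AF(\xi)\le2c(F(x)-F(\xi))$ and $F(x)-F(\xi)\le\langle g,x-\xi\rangle$. Since $2c(x-\xi)=2cr+v$, the first line follows.

The second line follows from $\mathcal A\|v\|^2=-2\langle v,\beta v+cg\rangle+\|\beta v+cg\|^2$ and $\|\beta v+cg\|^2\le2\beta^2\|v\|^2+2c^2\|g\|^2$.

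For the third, $\mathcal A\|z\|^2=-2\eta\langle g,z\rangle+\eta^2\|g\|^2$. Now use $z=x+v/\beta$, $\ \beta\eta\le2c$, and $\langle g,x\rangle\ge F(x)+\frac\sigma2\|x\|^2$.

For the fourth, put $a=(1+\frac\beta{2c})v-\frac g2$, and let $a^{[i]}$ be $a$ with all blocks except $i$ set to zero. If block $i$ is sampled, then $\Delta r=a^{[i]}-(2cr+v)/m$. Thus

$$
\mathcal A\|r\|^2\le2\Big\langle r,\frac\beta{2c}v-\frac g2-2cr\Big\rangle+2\|a\|^2+2\|2cr+v\|^2 .
$$

Multiply by $2c$ and apply

$$
\|a\|^2\le\tfrac92\|v\|^2+\tfrac12\|g\|^2,\qquad \|2cr+v\|^2\le8c^2\|r\|^2+2\|v\|^2,
$$

$$
2\beta\langle r,v\rangle\le4c^2\|r\|^2+\tfrac{\beta^2}{4c^2}\|v\|^2 .
$$

The coefficient of $\|r\|^2$ becomes $-4c^2+32c^3\le-2c^2$, and the other coefficients are as stated.

For the last line, block smoothness gives $\mathcal AF(x)\le\langle g,v-g\rangle+\frac12\|v-g\|^2=\frac12\|v\|^2-\frac12\|g\|^2$. The choice $\gamma\eta=1/L$ is what cancels the cross term here. ∎

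**Completing the proof of Theorem 2.** Let $\Phi$ be the sum of the five bracketed quantities in Lemma 4. When the five bounds are added, the terms $\langle g,r\rangle$, $\langle g,v\rangle$ and $\|g\|^2$ all cancel. By (10), the coefficient of $\|v\|^2$ is

$$
\frac\beta c\Big(\frac{29}{160}+\frac\beta{4c}-\frac{1-\beta}2\Big)\le-\frac\beta{8c}.
$$

Therefore

$$
\mathcal A\Phi\le-\frac\beta4F(\xi)-\frac\beta4F(x)-\frac\beta{8c}\|v\|^2-\frac{\beta\sigma}4\|x\|^2-2c^2\|r\|^2 .
$$

Since $\eta\ge c/\beta$, we have $\frac\beta{4\eta}\|z\|^2\le\frac\sigma{2560}\|x\|^2+\frac1{2c}\|v\|^2$. It follows that

$$
\Phi\le\frac{17}{16}F(\xi)+6cF(x)+\frac3{4c}\|v\|^2+\frac\sigma{2560}\|x\|^2+2c\|r\|^2 . \tag{11}
$$

Comparing coefficients gives $\mathcal A\Phi\le-\frac\beta6\Phi$, so $\mathbb E\Phi_t\le(1-\frac\beta{6m})^t\Phi_0$.

Initially $v=r=0$ and $\xi=x_0$, so (11) and strong convexity give $\Phi_0\le2F(x_0)$. The theorem follows from $F(x_t)\le\Phi_t/(6c)$ and $1/(3c)\le107\kappa^{1/3}$. ∎

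### A.4 Proof of Theorem 3

Suppose that $\rho\ge13\kappa^{-2/3}$, so that $m\rho>32$. For a real sequence $D=(D_k)_{k\ge0}$ and $\alpha\in(0,1)$, define

$$
\|D\|_\alpha^2=\sum_{k\ge0}(1-\alpha)^{-k}D_k^2,\qquad (\mathsf SD)_k=D_{k+1}.
$$

The shift $\mathsf S$ satisfies

$$
\|\mathsf SD\|_\alpha^2=(1-\alpha)\big(\|D\|_\alpha^2-D_0^2\big),\qquad \|(\mathsf S-I)D\|_\alpha\le2\|D\|_\alpha . \tag{12}
$$

Let $\varphi_k$ be the position after $k$ activations when the rule runs on the scalar function $x^2/(2\kappa)$ from $\varphi_0=1$. Put

$$
q_k=\kappa(\varphi_k-\varphi_{k+1}),\qquad \tau_k=q_{k+1}-q_k .
$$

We will see that $\tau$ describes how a perturbation of one gradient affects later moves. Fast convergence on $F_0$ forces $\tau$ to be large, and a large $\tau$ prevents fast convergence on $F_1$.

**Lemma 5.** The norms $\|\varphi\|_\alpha$ and $\|\tau\|_\alpha$ are finite for every $\alpha<\rho$. Moreover, $\|\tau\|_{\rho/4}^2\ge16$.

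*Proof.* On $F_0$, only the first coordinate moves. It equals $\varphi_{N_t}$, where $N_t\sim\mathrm{Bin}(t,1/m)$. Hence $\mathbb E\varphi_{N_t}^2\le2\kappa C(1-\rho/m)^t$. The negative binomial series gives

$$
\sum_{t\ge0}(1-\alpha/m)^{-t}\Pr(N_t=k)=(m-\alpha)(1-\alpha)^{-k-1}.
$$

Multiplying by $\varphi_k^2$ and summing over $k$ shows that $\|\varphi\|_\alpha<\infty$ for $\alpha<\rho$. By (12), the same holds for $q$ and $\tau$.

All three sequences thus decay geometrically. Summation by parts gives $\sum_k(k+1)\tau_k=-\sum_kq_k=-\kappa$. By Cauchy–Schwarz,

$$
\kappa^2\le\|\tau\|_\alpha^2\sum_k(k+1)^2(1-\alpha)^k\le\frac2{\alpha^3}\|\tau\|_\alpha^2 .
$$

At $\alpha=\rho/4$, this yields $\|\tau\|_\alpha^2\ge13^3/128>16$. ∎

Now run the rule on $F_1$. Coordinate $i$ reads $x^i/\kappa+n$, where $n=\frac12\sum_jx^j$. Let $n_{(j)}$ be the value of $n$ at its activation number $j$. After $k$ activations, its position is

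$$
\varphi_kx^i_0-\sum_{j<k}q_{k-1-j}\,n_{(j)} . \tag{13}
$$

Indeed, linearity and stationarity give this formula for some sequence in place of $q$. To identify that sequence, start at $0$ with the constant input $n_{(j)}=1/\kappa$. The reading is then $(x+1)/\kappa$, so the position is $\varphi_k-1$. This forces $q_k=\kappa(\varphi_k-\varphi_{k+1})$.

If coordinate $i$ has been activated $N$ times, define

$$
D^i_l=(\varphi_{N+l+1}-\varphi_{N+l})x^i_0-\sum_{j<N}\tau_{N+l-1-j}\,n_{(j)},\qquad l\ge0 .
$$

These are the moves it would make if all future values of $n$ were zero. By (13), sampling coordinate $i$ has the effect

$$
D^i\leftarrow\mathsf SD^i-n\tau,\qquad n\leftarrow n+\tfrac12(D^i_0-q_0n), \tag{14}
$$

with old values on both right-hand sides. The other sequences $D^j$ do not change.

**Lemma 6.** Take norms with $\alpha=\rho/4$, and define

$$
\bar D=\frac1m\sum_iD^i,\qquad Y^i=D^i-\bar D,\qquad J=(\mathsf S-I)\bar D-n\tau,
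$$

$$
\mathcal E=\sum_i\|Y^i\|^2,\qquad \Lambda=\mathcal E+\tfrac12\|J\|^2 .
$$

Then $\mathbb E_t\Lambda_{t+1}\ge\big(1-\frac\rho{4m}-\frac8{m^2}\big)\Lambda_t$.

*Proof.* Put $\omega=\frac1m\sum_i(Y^i_0)^2$. If $i$ is sampled, then $D^i$ changes by $(\mathsf S-I)Y^i+J$. Hence

$$
\Delta\mathcal E=\|\mathsf SY^i+J\|^2-\|Y^i\|^2-\frac1m\|(\mathsf S-I)Y^i+J\|^2 .
$$

Average over $i$. The cross terms with $J$ vanish because $\sum_iY^i=0$, and (12) gives

$$
\mathbb E_t\mathcal E_{t+1}\ge\Big(1-\frac\alpha m-\frac4{m^2}\Big)\mathcal E-\omega+\Big(1-\frac1m\Big)\|J\|^2 . \tag{15}
$$

By (14), the new value of $J$ differs from its conditional mean by

$$
\frac1m(\mathsf S-I)^2Y^i-\frac12Y^i_0\,\tau .
$$

A second moment is at least the variance, and $\|A-B\|^2\ge\frac12\|B\|^2-\|A\|^2$. With Lemma 5, these facts give

$$
\tfrac12\mathbb E_t\|J_{t+1}\|^2\ge\frac{\|\tau\|^2}{16}\omega-\frac8{m^3}\mathcal E\ge\omega-\frac8{m^3}\mathcal E . \tag{16}
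$$

Add (15) and (16), and use $m\ge2$. ∎

**Completing the proof of Theorem 3.** Initially $D^1=(\mathsf S-I)\varphi$ and all other $D^i$ vanish. Since $\varphi_0=1$ and $\varphi_k\to0$, we have $D^1\ne0$, so $\Lambda_0>0$. Lemma 6 gives

$$
\mathbb E\Lambda_t\ge\Lambda_0\Big(1-\frac\rho{4m}-\frac8{m^2}\Big)^t . \tag{17}
$$

For an upper bound, let $W=\sum_i\|D^i\|_{3\rho/4}^2$, which is finite by Lemma 5. By (12) and Young's inequality, there is a constant $C'$, independent of $t$, such that

$$
\|\mathsf SD^i-n\tau\|_{3\rho/4}^2\le(1-\rho/2)\|D^i\|_{3\rho/4}^2+C'n^2 .
$$

Also $\mathbb En_t^2\le\mathbb EF_1(x_t)\le C(1-\rho/m)^t$. Therefore

$$
\mathbb EW_{t+1}\le\Big(1-\frac\rho{2m}\Big)\mathbb EW_t+C'C\Big(1-\frac\rho m\Big)^t,
$$

and so $\mathbb EW_t=\mathcal O\big((1-\frac\rho{2m})^t\big)$.

Since $\|\cdot\|_{\rho/4}\le\|\cdot\|_{3\rho/4}$, the quantity $\Lambda$ is at most a constant multiple of $W+n^2$. Thus $\mathbb E\Lambda_t=\mathcal O\big((1-\frac\rho{2m})^t\big)$ as well. But $m\rho>32$ means that $\frac\rho{4m}+\frac8{m^2}<\frac\rho{2m}$, which contradicts (17) as $t\to\infty$. ∎
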